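# Phase Shifters on a Small Share of the Lines Guarantee Zero Duality Gap for Optimal Power Flow with Regular Prices

Claude

*Autonomous unpublished manuscript*

*Abstract*—The optimal power flow (OPF) problem is known to have zero duality gap if load over-satisfaction is allowed and every independent loop contains a controllable phase shifter. This paper shows that far fewer devices suffice when prices are regular. The Lagrange multipliers of OPF assign a complex price to each line. These prices are called regular if their phases are at most δ and their moduli are proportional to given line ratings within a factor Λ. Voltage limits are assumed to lie within a factor √2 of each other.

Every n-bus network has a set of lines, holding an O(Λδ log n · log log(n/δ)) share of the total rating, with the following property. Once these lines have phase shifters, the duality gap is zero for every instance whose optimal prices are regular on the other lines and nonzero on the controlled ones. The placement is independent of loads, limits and costs, and over-satisfaction is not needed. For planar networks with bounded degree and comparable ratings, the share is independent of n. If convex charges on line flows are allowed, some networks require a share Ω(min{1, δ log n}). Under assumptions on R/X ratios and nodal prices, the same construction makes a stationary point globally optimal whenever the uncontrolled lines are uncongested and have angles at most δ, and the controlled lines have angles below π/2.

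## I. INTRODUCTION

OPF seeks the cheapest operating point of a power network. It is NP-hard in general [9], yet its semidefinite relaxation often finds a global solution [2]. Sojoudi and Lavaei [1] asked how few power electronic devices must be added to a network to guarantee this behavior. They proved that a phase shifter on every line outside a spanning tree is enough, provided loads may be over-satisfied. Farivar and Low [3] reached the same placement in the branch flow model, and [4] removed over-satisfaction under further assumptions.

All of these results use one device per independent loop, which on a square grid means about half of the lines. Guarantees without phase shifters cover special structures, such as certain lossless cyclic networks [5] and weakly cyclic networks with triangular loops [6]; see the surveys [7], [8]. To my knowledge, no earlier guarantee for arbitrary topologies lies between these two extremes.

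This paper provides one. The network is divided into well-connected cells, and phase shifters are placed only between cells. A cell may contain any number of loops. The results are as follows.

- Theorem 1 gives zero duality gap when the line prices are regular, with a share of controlled lines that is nearly linear in the phase bound δ. Corollary 1 gives a class of instances for which regularity follows from the data.
- Theorem 2 replaces regularity by conditions on an operating point. Real power prices may take any positive values, and the controlled lines may be arbitrarily congested.
- Corollary 2 treats planar networks and the computation of the placement.
- Theorem 3 shows that, for fixed Λ, the share in Theorem 1 is optimal up to its doubly logarithmic factor.

Several tools are borrowed. The dual certificate is the usual one from [2] and from angular synchronization, where graph connectivity is known to help [10], [11]. Recursive sparse cuts go back to [12], and the logarithmic isoperimetric profile used below is that of the lopsided expanders in [13]. Level-set estimates for electrical flows on expanders appear in [14], and the second half of Lemma 2 is a discrete Caccioppoli inequality. The contribution is to combine them into a certificate that holds simultaneously for all regular prices, and to show that the resulting placement is nearly optimal in the worst case.

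*Notation:* The symbol i is the imaginary unit, and $*$ denotes conjugation or conjugate transposition. A sum over a set of lines counts each line once. The letter $C$ denotes absolute constants.

## II. PROBLEM FORMULATION

Consider a connected network with buses $\mathcal N=\{1,\dots,n\}$, $n\ge2$, and lines $\mathcal L$. Line $(l,m)$ has series admittance $y_{lm}$, where $y_{lm}^*=g_{lm}+\mathrm i b_{lm}$ and $g_{lm},b_{lm}\ge0$. The lines of a set $\mathcal F\subseteq\mathcal L$ carry ideal phase shifters and are called *controlled*.

Let $W$ be a collection of real numbers $W_{kk}$, $k\in\mathcal N$, and complex numbers $W_{lm}=W_{ml}^*$, $(l,m)\in\mathcal L$. It is *realizable* if

$$W_{kk}=|V_k|^2,\qquad W_{lm}=V_lV_m^*e^{\mathrm i\gamma_{lm}}$$

for some voltages $V$ and shifts $\gamma$ that vanish outside $\mathcal F$. The power entering line $(l,m)$ at bus $l$ is

$$P_{lm}+\mathrm iQ_{lm}=(W_{ll}-W_{lm})y_{lm}^*.$$

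**OPF($\mathcal F$):** Minimize

$$\sum_k f_k(P_{G_k})+\sum_{(l,m)\in\mathcal L}\big(f_{lm}(P_{lm})+f_{ml}(P_{ml})\big)\tag{1}$$

over realizable $W$ and generator outputs, subject to the power balance equations

$$y_{kk}^*W_{kk}+\sum_m(P_{km}+\mathrm iQ_{km})=P_{G_k}-P_{D_k}+\mathrm i(Q_{G_k}-Q_{D_k})\tag{2}$$

and to limits on $P_{G_k}$, $Q_{G_k}$, $W_{kk}$ and $P_{lm}$.

The costs $f_k$ are convex. The charges $f_{lm}$ are convex and nondecreasing; they model soft line limits and are zero in [1]. Generator and line limits may be infinite. The voltage limits are assumed to imply, after scaling, that $1\le W_{kk}\le2$. Hence

$$v_{lm}:=\sqrt{W_{ll}W_{mm}}\in[1,2].$$

*Load over-satisfaction* means that (2) is relaxed to "≤" in both its real and imaginary parts.

Let $\mathcal K_{\mathcal F}$ be the convex cone of all $W$ such that

- the diagonal entries and the entries on uncontrolled lines extend to a positive semidefinite matrix;
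- $|W_{lm}|^2\le W_{ll}W_{mm}$ on every controlled line.

The relaxation **ROPF($\mathcal F$)** replaces realizability by $W\in\mathcal K_{\mathcal F}$. Following [1], the *duality gap* is the difference between the values of OPF($\mathcal F$) and the dual of this relaxation.

Let $\Phi(W)$ be the least cost compatible with $W$, taken to be $+\infty$ if the balance equations and limits cannot be met. Consider Lagrange multipliers at a feasible point $W^\circ$ that satisfy complementary slackness and stationarity in the generator outputs. Let $\lambda_k$ and $\mu_k$ be the real and reactive prices at bus $k$. Let $\sigma_{lm}\ge0$ be the multiplier of the limit on $P_{lm}$ plus the marginal charge. The part of the Lagrangian that depends on $W$ is

$$A(W)=\sum_kd_kW_{kk}-\sum_{(l,m)\in\mathcal L}\operatorname{Re}\{a_{lm}W_{lm}\},$$

where the $d_k$ are real. With $p_{lm}=\lambda_l+\sigma_{lm}$, the *line prices* $a_{lm}=a_{ml}^*$ are given by

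$$\begin{aligned}\operatorname{Re}a_{lm}&=g_{lm}(p_{lm}+p_{ml})+b_{lm}(\mu_l+\mu_m),\\ \operatorname{Im}a_{lm}&=b_{lm}(p_{lm}-p_{ml})-g_{lm}(\mu_l-\mu_m).\end{aligned}\tag{3}$$

By convexity, $\Phi(W)\ge\Phi(W^\circ)+A(W)-A(W^\circ)$ for every $W$. The multipliers are *optimal* if, in addition,

$$W^\circ\in\mathcal K_{\mathcal F},\qquad A(W^\circ)=0,\qquad A\ge0\ \text{ on }\mathcal K_{\mathcal F}.\tag{4}$$

These are the KKT conditions of ROPF($\mathcal F$). When they hold, the duality gap is zero as soon as ROPF($\mathcal F$) has a realizable solution.

Assign a *rating* $c_{lm}>0$ to every line, such as its conductance or susceptance, and write $c(\mathcal F)$ for the total rating of $\mathcal F$. The ratio $c(\mathcal F)/c(\mathcal L)$ is called the *share* of $\mathcal F$. For equal ratings it is the fraction of lines that are controlled.

*Definition 1:* Given $\Lambda\ge1$ and $0<\delta\le1$, the line prices are *$(\Lambda,\delta)$-regular* on a set of lines if there are a number $\lambda_0>0$ and angles $h_1,\dots,h_n$ such that each line of the set satisfies

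$$\lambda_0c_{lm}\le|a_{lm}|\le\Lambda\lambda_0c_{lm},\qquad \big|\arg\big(a_{lm}e^{\mathrm i(h_l-h_m)}\big)\big|\le\delta .\tag{5}$$

One may always try $h=0$. The freedom in $h$ means that only the phase accumulated around loops matters.

## III. MAIN RESULTS

Fix the ratings, $\Lambda$ and $\delta$, and put

$$\ell=\ln\log_2(8n/\delta)>1,\qquad \phi=1200\,\Lambda\delta\ell .$$

### A. Partition of the Network into Cells

Let $\deg k$ be the total rating of the lines at bus $k$, and let $\operatorname{vol}S=\sum_{k\in S}\deg k$. For $S\subseteq H\subseteq\mathcal N$, let $\partial S$ be the set of lines between $S$ and $H\setminus S$.

*Definition 2:* A single bus is a *cell*. If $\phi\le1$, a larger set $H$ is a cell provided that $\operatorname{vol}H\le(2n/\delta)\deg k$ for every $k\in H$ and

$$c(\partial S)\ge\phi\,\operatorname{vol}S\,\ln\frac{\operatorname{vol}H}{\operatorname{vol}S}\tag{6}$$

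for every nonempty $S\subset H$ with $\operatorname{vol}S\le\frac12\operatorname{vol}H$. A placement $\mathcal F$ is *admissible* if it consists of the lines joining different cells of a partition of $\mathcal N$ into cells.

**Lemma 1:** Every network has an admissible placement with share at most $\delta+2\phi\ln n\le C\Lambda\delta\,\ell\ln n$.

*Proof:* If $\phi>1$, take $\mathcal F=\mathcal L$. Otherwise, make every bus with $\deg k<\delta c(\mathcal L)/n$ a cell by itself. This uses a share at most $\delta$. Since $\operatorname{vol}\mathcal N=2c(\mathcal L)$, every set of remaining buses satisfies the first condition of Definition 2.

Start with the remaining buses as one part. Whenever a part $H$ has a subset $S$ violating (6), split it into $S$ and $H\setminus S$. Pay for the cut by charging $\phi\deg k\,\ln(\operatorname{vol}H/\operatorname{vol}S)$ to every $k\in S$.

The volume of the part containing $k$ never increases and is always at least $\deg k$. The charges to $k$ therefore total at most $\phi\deg k\,\ln(\operatorname{vol}\mathcal N/\deg k)$. A distribution on $n$ points has entropy at most $\ln n$, so all charges together are at most $2\phi\,c(\mathcal L)\ln n$. ∎

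The next lemma is the main estimate. It controls a circulation in a cell even if individual lines carry much more of it than the forcing term would suggest.

**Lemma 2:** Let $H$ be a cell with at least two buses, and let $\Delta>0$. Suppose that, on the lines inside $H$,

$$J_{lm}=\kappa_{lm}(u_l-u_m)+\xi_{lm},\qquad \kappa_{lm}=\kappa_{ml}\ge c_{lm},\qquad |\xi_{lm}|\le\Delta c_{lm},$$

where all quantities are real and $\xi_{ml}=-\xi_{lm}$. Suppose also that $\sum_mJ_{lm}=0$ for every $l\in H$. Put $\varepsilon=\Delta\ell/\phi$.

i) $\max u-\min u\le16\varepsilon$.

ii) If $\varepsilon\le1/128$ and $w_{lm}=w_{ml}\ge\kappa_{lm}/2$, then every positive semidefinite matrix $Z$ indexed by $H$ satisfies

$$\sum\Big[w_{lm}(Z_{ll}+Z_{mm})-2\operatorname{Re}\{(w_{lm}+\mathrm iJ_{lm})Z_{lm}\}\Big]\ge\frac15\sum c_{lm}\big(Z_{ll}+Z_{mm}-2\operatorname{Re}Z_{lm}\big),\tag{7}$$

where both sums are over the lines inside $H$.

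*Proof of (i):* Define

$$S_j=\{k\in H:u_k\ge\max u-2\Delta j\},\qquad x_j=\ln\frac{\operatorname{vol}H}{\operatorname{vol}S_j}.$$

Suppose that $\operatorname{vol}S_j\le\frac12\operatorname{vol}H$, and orient the lines of $\partial S_j$ away from $S_j$. The sum of $J$ over these lines is zero, and $u_l>u_m$ on each of them. Hence

$$\sum_{\partial S_j}c_{lm}(u_l-u_m)\le\sum_{\partial S_j}\kappa_{lm}(u_l-u_m)\le\Delta\,c(\partial S_j).$$

Lines holding at least half of the rating of $\partial S_j$ must therefore have $u_l-u_m\le2\Delta$. These lines end in $S_{j+1}\setminus S_j$, so (6) gives

$$\operatorname{vol}S_{j+1}\ge\operatorname{vol}S_j+\tfrac12c(\partial S_j)\ge(1+\phi x_j/2)\operatorname{vol}S_j .$$

Since $c(\partial S_j)\le\operatorname{vol}S_j$, condition (6) also gives $\phi x_j\le1$. Thus $\ln(1+\phi x_j/2)\ge\phi x_j/3$, and

$$x_{j+1}\le(1-\phi/3)x_j .$$

As $x_0\le\ln(2n/\delta)$, the set $S_j$ holds more than half of the volume of $H$ for $j=\lceil3\ell/\phi\rceil\le4\ell/\phi$. The same argument applies to $-u$. The two resulting sets intersect, which yields $\max u-\min u\le16\Delta\ell/\phi$.

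*Proof of (ii):* By linearity, it suffices to take $Z=zz^*$. The left side of (7) is then

$$\sum w_{lm}|z_l-z_m|^2+2B,\qquad B=\sum J_{lm}\operatorname{Im}\{z_lz_m^*\}.$$

Because $J$ is a circulation, adding a constant to $z$ changes neither side of (7). Assume therefore that $\sum_{k\in H}z_k\deg k=0$. By (i), assume also that $|u_k|\le8\varepsilon$. Define

$$\omega_{lm}=\frac{|z_l|^2+|z_m|^2}{2},\qquad E=\sum\kappa_{lm}|z_l-z_m|^2,\qquad R=\sum\frac{J_{lm}^2\,\omega_{lm}}{\kappa_{lm}} .$$

By (6), the conductance of $H$ is at least $\phi\ln2$. Cheeger's inequality [15], with lines leaving $H$ treated as self-loops, states that

$$\sum_{k\in H}|z_k|^2\deg k\le\frac{2}{(\phi\ln2)^2}\sum c_{lm}|z_l-z_m|^2 .$$

It follows that $\sum c_{lm}\omega_{lm}\le4E/\phi^2$, and so

$$\sum\frac{\xi_{lm}^2\,\omega_{lm}}{\kappa_{lm}}\le\Delta^2\sum c_{lm}\omega_{lm}\le4\varepsilon^2E .\tag{8}$$

Now pair the circulation $J$ with the function $u_k|z_k|^2$:

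$$0=\sum J_{lm}\Big[(u_l-u_m)\,\omega_{lm}+\frac{u_l+u_m}{2}\big(|z_l|^2-|z_m|^2\big)\Big].$$

Substitute $u_l-u_m=(J_{lm}-\xi_{lm})/\kappa_{lm}$, and use $\big||z_l|^2-|z_m|^2\big|\le2\sqrt{\omega_{lm}}\,|z_l-z_m|$. The Cauchy–Schwarz inequality and (8) give

$$R\le2\varepsilon\sqrt{RE}+16\varepsilon\sqrt{RE},$$

so that $\sqrt R\le18\varepsilon\sqrt E$. Finally, $|\operatorname{Im}\{z_lz_m^*\}|\le\sqrt{\omega_{lm}}\,|z_l-z_m|$, whence

$$|B|\le\sqrt{RE}\le18\varepsilon E .$$

The left side of (7) is at least $(\frac12-36\varepsilon)E\ge E/5$. Since $\kappa_{lm}\ge c_{lm}$, this proves (7). ∎

### B. Instances with Regular Prices

**Theorem 1:** Every network has a placement $\mathcal F$, depending only on its graph, its ratings, $\Lambda$ and $\delta$, such that

$$\frac{c(\mathcal F)}{c(\mathcal L)}\le C\,\Lambda\delta\,\ln n\cdot\ln\log_2\frac{8n}{\delta}$$

and the following holds for all loads, limits and costs. Suppose that ROPF($\mathcal F$) has a solution $W^\circ$ with optimal multipliers such that

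a) the line prices are $(\Lambda,\delta)$-regular on $\mathcal L\setminus\mathcal F$;

b) either the line prices are nonzero on $\mathcal F$, or load over-satisfaction is allowed.

Then the duality gap is zero, and a global solution of OPF($\mathcal F$) can be recovered from $W^\circ$. This conclusion holds for every admissible placement.

*Proof:* Let $\mathcal F$ be admissible; Lemma 1 provides such a placement with the stated share. By (4), $W^\circ$ maximizes $\sum\operatorname{Re}\{a_{lm}W_{lm}\}$ among the points of $\mathcal K_{\mathcal F}$ with the same diagonal. Once the diagonal is fixed, this maximization separates into one problem for each cell and one for each controlled line.

Consider a cell $H$ with at least two buses, so that $\phi\le1$ and $\delta\le1/1200$. On its lines, put

$$\alpha_{lm}=\arg\big(a_{lm}e^{\mathrm i(h_l-h_m)}\big),\qquad r_{lm}=\frac{2|a_{lm}|v_{lm}}{\lambda_0}\in[2c_{lm},\,4\Lambda c_{lm}].$$

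Define $\tau(\eta)=(\sin\eta)/\eta$ for $|\eta|\le1$, with $\tau(0)=1$, and $\tau(\eta)=\sin1$ otherwise. Then $\frac12<\tau\le1$. Let $\Psi(\eta)=\int_0^\eta t\,\tau(t)\,dt$, which is even and at least $\eta^2/4$. The function

$$u\mapsto\sum r_{lm}\Psi(u_l-u_m+\alpha_{lm})$$

is coercive modulo constants, because $H$ is connected by (6). Let $u$ be a minimizer, and put $\eta_{lm}=u_l-u_m+\alpha_{lm}$.

Stationarity says that $J_{lm}=r_{lm}\tau(\eta_{lm})\eta_{lm}$ is a circulation. Lemma 2 applies with

$$\kappa_{lm}=r_{lm}\tau(\eta_{lm}),\qquad \xi_{lm}=\kappa_{lm}\alpha_{lm},\qquad \Delta=4\Lambda\delta,\qquad \varepsilon=1/300 .$$

Part (i) gives $|\eta_{lm}|\le16/300+\delta<0.1$. Consequently $J_{lm}=r_{lm}\sin\eta_{lm}$, and $w_{lm}:=r_{lm}\cos\eta_{lm}$ is at least $\kappa_{lm}/2$. Thus (7) holds.

Set $V_k=\sqrt{W^\circ_{kk}}\,e^{\mathrm i(u_k+h_k)}$. The competitors in the problem for $H$ are exactly the points $W_{lm}=V_lV_m^*Z_{lm}$, where $Z$ is positive semidefinite with unit diagonal. Their objective is

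$$\frac{\lambda_0}{2}\sum\operatorname{Re}\{(w_{lm}+\mathrm iJ_{lm})Z_{lm}\}.$$

By (7), this is at most $\frac{\lambda_0}2\sum w_{lm}$, with equality precisely when $Z_{lm}=1$ on every line of $H$. Hence $W^\circ_{lm}=V_lV_m^*$ inside $H$. For a cell consisting of one bus, take $V_k=\sqrt{W^\circ_{kk}}$.

On a controlled line with $a_{lm}\ne0$, maximality forces $|W^\circ_{lm}|=v_{lm}$. If $a_{lm}=0$, then over-satisfaction is allowed. As in [1, Lemma 2], increase $\operatorname{Re}W^\circ_{lm}$ until $|W^\circ_{lm}|=v_{lm}$. This does not increase the real or reactive flow at either end, so the point remains feasible and optimal.

The shifts $\gamma_{lm}$ can now be chosen to match the phases on $\mathcal F$. The resulting solution of ROPF($\mathcal F$) is realizable. ∎

*Remark 1:* The proof uses (5) one cell at a time, so $\lambda_0$ and $h$ may differ between cells. Lines that are expected to have irregular prices can be given phase shifters first, and the construction can then be applied to each remaining component.

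When limits are enforced through costs, regularity can be checked before anything is solved.

**Corollary 1:** Suppose that $g_{lm}>0$ and $b_{lm}\le\chi g_{lm}$ on all lines, and take $c_{lm}=g_{lm}$. Consider instances whose only hard limits are those on voltages. Let the slopes of the $f_k$ lie in $[\lambda_-,\lambda_+]$, with $\lambda_->0$, and let the slopes of the $f_{lm}$ lie in $[0,\sigma_+]$. Put $p_+=\lambda_++\sigma_+$. If

$$\chi\,\frac{p_+-\lambda_-}{p_++\lambda_-}\le\delta,\qquad \frac{2p_+}{\lambda_-}\le\Lambda,$$

then the placement of Theorem 1 gives zero duality gap for all such instances, whatever their loads.

*Proof:* Here $\Phi$ is a finite convex function restricted to a box of diagonal entries. That box contains a positive diagonal matrix, which is interior to $\mathcal K_{\mathcal F}$, and its intersection with $\mathcal K_{\mathcal F}$ is compact. Hence a solution and optimal multipliers exist. They satisfy $\mu=0$ and $p_{lm}\in[\lambda_-,p_+]$. By (3), condition (5) holds on every line with $h=0$ and $\lambda_0=2\lambda_-$. ∎

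### C. Uncongested Operating Points

The next result makes no assumption on how real power prices vary. Their regularity inside a cell is deduced from the smallness of the line angles.

A feasible point $W^\circ$ of OPF($\mathcal F$) is called *stationary* if it has multipliers for which $A$, regarded as a function of $(V,\gamma)$, has zero gradient there. This is the KKT condition used by local solvers. Write $\theta_{lm}=\arg W^\circ_{lm}$ for the angle across the series admittance of a line.

**Theorem 2:** Suppose that $b_{lm}>0$ and $\rho\le g_{lm}/b_{lm}\le\Lambda\rho$ on all lines, where $0<\rho\le1$. Take $c_{lm}=b_{lm}$, and let $\mathcal F$ be an admissible placement. Let $W^\circ$ be a stationary point such that

a) every uncontrolled line has $|\theta_{lm}|\le\delta$ and $\sigma_{lm}=\sigma_{ml}=0$;

b) every controlled line has $|\theta_{lm}|<\pi/2$;

c) every bus has $\lambda_k>0$ and $|\mu_k|\le\min\{\delta,\rho/4\}\,\lambda_k$.

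Then $W^\circ$ is globally optimal and the duality gap is zero.

*Proof:* Write $a_{lm}W^\circ_{lm}=w_{lm}+\mathrm iJ_{lm}$. Stationarity in the shifts, the voltage angles and the voltage magnitudes gives, respectively,

$$J_{lm}=0\ \text{ on }\mathcal F,\qquad \sum_mJ_{km}=0,\qquad \sum_mw_{km}=2d_kW^\circ_{kk}.$$

In particular, $J$ is a circulation inside each cell. For $W\in\mathcal K_{\mathcal F}$, put $Z_{kk}=W_{kk}/W^\circ_{kk}$ and $Z_{lm}=W_{lm}/W^\circ_{lm}$. Then $Z\in\mathcal K_{\mathcal F}$, and

$$2A(W)=\sum_{(l,m)\in\mathcal L}\Big[w_{lm}(Z_{ll}+Z_{mm})-2\operatorname{Re}\{(w_{lm}+\mathrm iJ_{lm})Z_{lm}\}\Big].\tag{9}$$

Thus $A(W^\circ)=0$. To verify (4), it remains to show that (9) is nonnegative.

By (3) and (c), every line satisfies

$$\operatorname{Re}a_{lm}\ge\tfrac34\rho\,b_{lm}(\lambda_l+\lambda_m)>0.\tag{10}$$

On a controlled line, $a_{lm}W^\circ_{lm}$ is real and both factors have positive real parts. Hence $w_{lm}>0$, and the corresponding term of (9) is nonnegative.

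Consider now a cell with at least two buses, so that $\Lambda\delta\le1/1200$. Let $\bar\lambda$ be its largest real power price. Dividing the multipliers by $\rho\bar\lambda$, one may assume that $\rho\bar\lambda=1$. By (3) and (a), $J_{lm}=\kappa_{lm}(u_l-u_m)+\xi_{lm}$, where

$$u_k=\lambda_k/2,\qquad \kappa_{lm}=2v_{lm}b_{lm}\cos\theta_{lm}\ge c_{lm},$$

$$\xi_{lm}=v_{lm}\big[\operatorname{Re}a_{lm}\sin\theta_{lm}-g_{lm}(\mu_l-\mu_m)\cos\theta_{lm}\big].$$

The assumptions give

$$\operatorname{Re}a_{lm}\le(2\Lambda+\tfrac12)b_{lm},\qquad g_{lm}|\mu_l-\mu_m|\le2\Lambda\delta\,b_{lm}.$$

Lemma 2 therefore applies with $\Delta=9\Lambda\delta$ and $\varepsilon=9/1200<1/128$.

By Part (i), the prices $\lambda_k$ in the cell differ by at most $1/4$. Since $\bar\lambda=1/\rho\ge1$, all of them are at least $3\bar\lambda/4$. Equations (10) and (3) now yield $\operatorname{Re}a_{lm}\ge\frac98b_{lm}$ and $|\operatorname{Im}a_{lm}|\le\frac12b_{lm}$. Hence

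$$w_{lm}\ge v_{lm}b_{lm}\big(\tfrac98\cos\delta-\tfrac12\delta\big)\ge v_{lm}b_{lm}\ge\kappa_{lm}/2 .$$

By Part (ii), the cell makes a nonnegative contribution to (9). ∎

### D. Planar Networks and Computation of the Placement

**Corollary 2:** The conclusions of Theorems 1 and 2 can be attained with placements as follows.

i) If the network is planar, has maximum degree $D$, and has ratings within a factor $K$ of each other, then a share $C\Lambda\delta\ln\nu\,\ln\ln\nu$ suffices, where $\nu=16KD/\delta$.

ii) For every network, a placement with share $C\Lambda\delta\ln^3(2n/\delta)$ can be computed in polynomial time.

*Proof:* For every $n_0$, deleting $O(n/\sqrt{n_0})$ suitable vertices from a planar graph leaves components with at most $n_0$ vertices [16]. Take $n_0=\lceil\nu^2\rceil$, and control all lines at the deleted buses. Their share is $O(KD/\sqrt{n_0})=O(\delta)$. Apply Lemma 1 to each component as a network of its own, with $n_0$ in place of $n$. The proofs of both theorems treat the cells separately, so they still apply. This proves (i).

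For (ii), assume that $\phi\le1$, and isolate the buses of small degree as in Lemma 1. A part whose conductance is at least $\phi'=\phi\ln(2n/\delta)$ satisfies (6). The algorithm of [17] approximates conductance within a factor $O(\sqrt{\log n})$ in polynomial time. It therefore either certifies that a part is a cell or finds a cut of conductance $O(\phi'\sqrt{\log n})$.

In the latter case, split the part and charge the cut to the side of smaller volume. A bus is on that side at most $\log_2(2n/\delta)$ times. The total share is $O(\Lambda\delta\,\ell\ln^{5/2}(2n/\delta))$, which is within the stated bound. ∎

### E. Necessity of the Phase Shifters

**Theorem 3:** Let $\delta\le1/10$. Consider a network with maximum degree at most three, unit ratings, no shunts and $y_{lm}^*=1+\mathrm i$ on all lines. Suppose that each of its cycles has at least $1+\pi/\delta$ lines. If $\mathcal L\setminus\mathcal F$ contains a cycle, then some feasible instance has a positive duality gap, although its optimal prices are $(1,\delta)$-regular on all lines.

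Consequently, there are arbitrarily large networks on which the guarantee of Theorem 1 requires a share $\Omega(\min\{1,\delta\log n\})$.

*Proof:* Choose a line $e=(j,k)$ on an uncontrolled cycle. Let $\operatorname{dist}$ denote distance along the uncontrolled lines other than $e$, and put

$$\beta_l=\min\{\pi,\ \delta\operatorname{dist}(j,l)\}.$$

Then $\beta_j=0$ and $\beta_k=\pi$. Let $s_{lm}=-1$ on $e$ and $s_{lm}=1$ on the other uncontrolled lines. Define $a_{lm}=s_{lm}e^{\mathrm i(\beta_l-\beta_m)}$ on uncontrolled lines and $a_{lm}=1$ on $\mathcal F$. All these numbers have modulus one and phase at most $\delta$ in absolute value.

Maximize $\sum\operatorname{Re}\{a_{lm}W_{lm}\}$ over the points of $\mathcal K_{\mathcal F}$ with unit diagonal. In the variables $X_{lm}=e^{\mathrm i(\beta_l-\beta_m)}W_{lm}$, the $M$ uncontrolled lines contribute $\sum s_{lm}\operatorname{Re}X_{lm}$. Averaging a maximizer $X$ with its entrywise conjugate gives a maximizer $W^\circ$ for which $X$ is real.

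Suppose that $W^\circ$ is realizable. Then every $X_{lm}$ is $\pm1$, and the product of these values around each uncontrolled cycle is $1$. Some line on a cycle through $e$ must have $s_{lm}X_{lm}=-1$, so the contribution is at most $M-2$.

To obtain a larger contribution, set $x=3t$ at $j$ and $x=t$ at its neighbors other than $k$. Set $x=-3t$ at $k$ and $x=-t$ at its neighbors other than $j$, and set $x=0$ elsewhere. The degree and girth assumptions imply that $\sum(x_l-x_m)^2\le24t^2$ over the lines other than $e$. The choice $X_{lm}=e^{\mathrm i(x_l-x_m)}$ therefore contributes at least

$$M-2+\tfrac12(36-24)t^2+O(t^4).$$

This exceeds $M-2$ for small $t\ne0$. Hence $W^\circ$ is not realizable.

It remains to build the instance. Fix $|V_l|=1$ at all buses, impose no other limits or loads, and let $f_l(P)=P/4$. Put

$$p_{lm}=\tfrac12(\operatorname{Re}a_{lm}+\operatorname{Im}a_{lm})>\tfrac14,\qquad \sigma_{lm}=p_{lm}-\tfrac14,$$

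and use the charges

$$f_{lm}(P)=\sigma_{lm}\big(P+\tfrac12|P-P^\circ_{lm}|\big),$$

where $P^\circ$ denotes the flows at $W^\circ$. With or without over-satisfaction, every $W$ with unit diagonal satisfies

$$\Phi(W)=\text{constant}-\sum\operatorname{Re}\{a_{lm}W_{lm}\}+\tfrac12\sum\sigma_{lm}|P_{lm}-P^\circ_{lm}|,$$

where the last sum runs over both ends of every line.

The two flows $P_{lm}$ and $P_{ml}$ determine $W_{lm}$. Thus $W^\circ$ is the unique solution of ROPF($\mathcal F$). The realizable points with unit diagonal form a nonempty compact set that excludes $W^\circ$, so the gap is positive.

The multipliers $\lambda=1/4$, $\mu=0$ and $\sigma$ produce the prices $a_{lm}$. Numbers $d_l$ satisfying (4) exist by strong duality for the maximization above, since the identity matrix is strictly feasible.

For the last assertion, take an integer $q\ge\ln(1/\delta)$. There is a connected cubic graph with girth at least $q$ and $N=2^{O(q)}$ vertices [18]. Replace every edge by a path of $T=\lceil(1+\pi/\delta)/q\rceil$ lines. The resulting network has $3NT/2$ lines and $N/2+1$ independent loops, and $\log n=O(q)$. By the first assertion, at least $N/2+1$ of its lines must be controlled. This is a share at least $1/(3T)=\Omega(\min\{1,\delta\log n\})$. ∎

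## IV. EXAMPLES

*Example 1:* Consider a square grid of $n$ buses with identical lines. The placement of [1] uses $n-2\sqrt n+1$ phase shifters. For fixed $\Lambda$ and small $\delta$, Corollary 2 gives the guarantees of Theorems 1 and 2 with

$$O\big(n\,\delta\log(1/\delta)\log\log(1/\delta)\big)$$

devices. The ratio of the two counts tends to zero with $\delta$, uniformly in $n$.

*Example 2:* There are arbitrarily large cubic graphs with conductance bounded below and girth $\Omega(\log n)$ [19]. Give them the identical lines of Theorem 3, and take $\Lambda=1$.

- If $\delta\le1/(C\log n\log\log n)$, the entire network is a cell for this upper value of $\delta$. Theorem 1 then holds with no phase shifter at all.
- If $C/\log n\le\delta\le1/10$, Theorem 3 shows that every independent loop needs one.

The required number of devices passes from zero to $|\mathcal L|-n+1$ while $\delta$ changes by a factor $O(\log\log n)$.

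*Example 3:* Let $\delta\le1/10$. Join rings of $T=\lceil2\pi/\delta\rceil$ such lines into a chain by single lines, keeping all degrees at most three. This network is planar, and Theorem 3 requires a phase shifter in each ring.

The guarantee of Theorem 2 requires the same. Fix all voltage magnitudes at one and minimize total generation with no other limits. On an uncontrolled ring, let the angle advance by $2\pi/T$ along each line, and set all other line angles to zero. This point is stationary with $\lambda=1$ and $\mu=\sigma=0$, and it meets conditions (a)–(c) of Theorem 2. It has positive losses, whereas the flat voltage profile has none.

A share $\Omega(\delta)$ is therefore necessary on planar networks for both guarantees. For fixed $\Lambda$, $K$ and $D$, this matches Corollary 2(i) up to logarithmic factors in $1/\delta$.

## V. CONCLUSIONS

For instances with regular prices, one phase shifter per loop is not needed to eliminate the duality gap of OPF. It is enough to separate the network into well-connected cells. For fixed $\Lambda$, the worst-case share of controlled lines is $\min\{1,\delta\log n\}$ up to a doubly logarithmic factor, and it is independent of network size for planar networks with bounded degree and comparable ratings. Under the assumptions of Theorem 2, the same construction certifies uncongested stationary points with small line angles.

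The results have three limitations. Outside Corollary 1, their hypotheses concern a solution or its multipliers, and not only the problem data. The bounds measure total rating, which equals the device count only for equal ratings. Finally, the constants are large, so the bounds are asymptotic and give no useful device counts for the IEEE benchmark systems. It is also left open whether the doubly logarithmic factor can be removed.

## REFERENCES

[1] S. Sojoudi and J. Lavaei, "Network topologies guaranteeing zero duality gap for optimal power flow problem," manuscript.

[2] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. Power Systems*, 2012.

[3] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification, Parts I and II," *IEEE Trans. Power Systems*, 2013.

[4] S. Sojoudi and J. Lavaei, "Convexification of optimal power flow problem by means of phase shifters," *IEEE SmartGridComm*, 2013.

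[5] B. Zhang and D. Tse, "Geometry of injection regions of power networks," *IEEE Trans. Power Systems*, 2013.

[6] R. Madani, S. Sojoudi and J. Lavaei, "Convex relaxation for optimal power flow problem: Mesh networks," *IEEE Trans. Power Systems*, 2015.

[7] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Trans. Control of Network Systems*, 2014.

[8] G. Riccardi, A. M. Bernardelli and S. Gualandi, "Theoretical perspectives on Jabr-type convex relaxations for AC optimal power flow," arXiv:2604.00664, 2026.

[9] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Operations Research Letters*, 2019.

[10] A. S. Bandeira, N. Boumal and A. Singer, "Tightness of the maximum likelihood semidefinite relaxation for angular synchronization," *Mathematical Programming*, 2017.

[11] A. Eriksson, C. Olsson, F. Kahl and T.-J. Chin, "Rotation averaging and strong duality," *CVPR*, 2018.

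[12] R. Kannan, S. Vempala and A. Vetta, "On clusterings: Good, bad and spectral," *Journal of the ACM*, 2004.

[13] K. Bringmann, N. Fischer, B. Haeupler and R. Latypov, "Near-optimal directed low-diameter decompositions," *ICALP*, 2025.

[14] J. Kelner and P. Maymounkov, "Electric routing and concurrent flow cutting," *Theoretical Computer Science*, 2011.

[15] F. R. K. Chung, *Spectral Graph Theory*, American Mathematical Society, 1997.

[16] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM Journal on Computing*, 1980.

[17] S. Arora, S. Rao and U. Vazirani, "Expander flows, geometric embeddings and graph partitioning," *Journal of the ACM*, 2009.

[18] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Univ. Halle*, 1963.

[19] M. Morgenstern, "Existence and explicit constructions of q+1 regular Ramanujan graphs for every prime power q," *Journal of Combinatorial Theory, Series B*, 1994.
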